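\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[sc,center,compact,noindentafter,medium]{titlesec}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{remark}{\normalfont\scshape Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\tr}{\mathsf{t}_T}
\newcommand{\step}[1]{\medskip\noindent\emph{#1:}}
\newcommand{\refer}[1]{\smallskip\noindent\textsc{#1}}

\begin{document}

\begin{center}
{\LARGE \textsc{necessary and sufficient conditions for asymptotic normality in autoregressive conditional duration models}\par}
\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
Abstract
\end{center}

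Cavaliere, Mikosch, Rahbek and Vilandt (2023) prove that the exponential QMLE for the ACD(1,1) model, computed from the durations in $[0,T]$, is $\sqrt T$-asymptotically normal if the durations have finite mean and the innovations have a positive density and finite variance. We obtain the exact rate of the QMLE, and the form of all its limit laws, for strictly stationary ACD($p,q$) models whose i.i.d.\ innovations are only assumed to be non-degenerate with unit mean. Necessary and sufficient conditions follow. The QMLE is $\sqrt T$-consistent if and only if the durations have finite mean and the innovations have finite variance. The studentized QMLE is asymptotically standard normal if and only if the innovations are in the domain of attraction of the normal law. Normality under a deterministic scaling holds if and only if, in addition, the ACD coefficients sum to at most one.

\section{Introduction}

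\textsc{The autoregressive conditional duration} (ACD) model of Engle and Russell (1998) describes the waiting times $x_i=t_i-t_{i-1}$ between events $0=t_0<t_1<t_2<\cdots$. For orders $p\ge1$ and $q\ge0$ it reads
\begin{align}
x_i&=\psi_i(\theta_0)\varepsilon_i,\label{acd1}\\
\psi_i(\theta)&=\omega+\sum_{j=1}^p\alpha_jx_{i-j}+\sum_{j=1}^q\beta_j\psi_{i-j}(\theta),\label{acd2}
\end{align}
where $\theta=(\omega,\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)'$ and the $\varepsilon_i$ are positive and i.i.d.\ with mean one. The sample consists of the $n(T)=\max\{n:t_n\le T\}$ durations completed by time $T$. The quasi maximum likelihood estimator (QMLE) $\hat\theta_T$ maximizes
\[
L_{n(T)}(\theta)=-\sum_{i=1}^{n(T)}\Big(\log\psi_i(\theta)+\frac{x_i}{\psi_i(\theta)}\Big)
\]
over a set $\Theta$, with (\ref{acd2}) started from fixed initial values. We write $\varrho=\sum_j\alpha_{0j}+\sum_j\beta_{0j}$. Stationary durations have a finite mean $\mu$ exactly when $\varrho<1$.

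Since $n(T)$ depends on the data, limit theorems for a fixed number of observations do not carry over automatically. Cavaliere, Mikosch, Rahbek and Vilandt (2023, CMRV henceforth) make this point and prove $\sqrt T$-asymptotic normality for $p=q=1$ and $\varrho<1$, when $\varepsilon_i$ has finite variance and a density bounded away from zero on compact subsets of $(0,\infty)$; see also Cavaliere et al.\ (2025a). Cavaliere et al.\ (2024) find mixed normal limits at slower rates for durations with infinite mean, and Cavaliere et al.\ (2025b) give a theory which includes the integrated case $\varrho=1$. For models with many covariates, Striaukas and Roth (2026) justify the usual confidence intervals when the scaled count converges jointly with the score and is independent of its Gaussian limit. They verify this for durations with regenerative cycles of infinite mean. All these results give sufficient conditions, and they rest on a score with finite variance.

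Innovations with infinite variance have been studied in GARCH models, where the sample size is deterministic. Hall and Yao (2003) and Mikosch and Straumann (2006) derive limit laws for the QMLE under domain of attraction assumptions, and Berkes and Horv\'ath (2003) relate its rate to the moments of the innovations. For durations there is a further difficulty. Both the event times and the score may have jumps in the limit, and both are driven by the same innovations. If they jumped together, the sample could end exactly at a jump of the score.

We show here that this never happens, whatever the law of $\varepsilon_i$. A jump of the score is caused by one of the few largest innovations. Because $\E[\varepsilon_i]<\infty$, such an innovation is $o_p(T)$, and it adds only an $O_p(1)$ multiple of itself to the event times. The scaled sample size is therefore asymptotically independent of the score. No density, second moment or tail index is needed.

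This yields the rate and the limit laws of the QMLE in all cases, and with them necessary and sufficient conditions for normality. In particular, the moment conditions of CMRV are exactly those needed for the rate $\sqrt T$, whereas their density condition can be dropped. The usual $t$-ratios are valid under a strictly weaker condition, which involves only the innovations. To our knowledge the necessity statements, and the limit theory for innovations with infinite variance, are new for a fixed observation period. The statements on $t$-ratios are counterparts of the theorems of Gin\'e, G\"otze and Mason (1997) and Griffin (2002) on Student's statistic for i.i.d.\ samples of fixed size.

\section{Main result}

We use two assumptions throughout.

\begin{itemize}
\item[(C.1)] The $\varepsilon_i$ are i.i.d., strictly positive and non-degenerate, with $\E[\varepsilon_i]=1$.
\item[(C.2)] $\Theta$ is a compact subset of $\{\theta\in(0,\infty)^{1+p+q}:\sum_j\beta_j<1\}$ with $\theta_0$ in its interior. The polynomials $\sum_j\alpha_{0j}z^j$ and $1-\sum_j\beta_{0j}z^j$ have no common root, and (\ref{acd1})--(\ref{acd2}) has a strictly stationary non-anticipative solution.
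\end{itemize}

For $p=q=1$ the second sentence of (C.2) reduces to $\E[\log(\alpha_0\varepsilon_i+\beta_0)]<0$. The data may be stationary, or generated from any fixed non-negative initial values. Expectations below refer to the stationary solution, and so do
\[
D_i=\frac{\partial\log\psi_i(\theta_0)}{\partial\theta},\qquad \Omega=\E[D_iD_i'].
\]
The matrix $\Omega$ is finite and positive definite; see the appendix. With $\eta_i=\varepsilon_i-1$, the score is $\sum_i\eta_iD_i$.

Write $\wedge$ for the minimum, and define $g_T$, $K(n)$ (for real $n>0$) and $r_T$ by
\begin{equation}\label{scales}
g_T=\frac{T}{\E[x_1\wedge T]},\qquad
n\,\E\Big[\frac{\eta_1^2}{K(n)^2}\wedge\frac{|\eta_1|}{K(n)}\Big]=1,\qquad
r_T=\frac{K(g_T)}{g_T}.
\end{equation}
For i.i.d.\ durations, $g_T$ is the order of the renewal function (Erickson, 1973). The function $K$ is that of Klass (1976). Both $g_T$ and $K_T=K(g_T)$ are continuous in $T$ and tend to infinity.

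By (\ref{scales}), for large $T$,
\[
m_T(dz)=g_T\,(z^2\wedge|z|)\,\P(\eta_1/K_T\in dz)
\]
is a probability measure on the compact interval $[-1,\infty]$. Since $\eta_1>-1$, every weak limit point $m$ is carried by $[0,\infty]$. Given $m$, put $\sigma^2=m\{0\}$, $d=m\{\infty\}$, $\nu(dz)=m(dz)/(z^2\wedge z)$ on $(0,\infty)$, and
\[
\Psi(y,w)=\sigma^2(\ii w-y^2/2)-\ii dy+\int(e^{\ii yz+\ii wz^2}-1-\ii yz)\,\nu(dz).
\]
Let $(S,Q)$ be the L\'evy process with
\begin{equation}\label{levy}
\E\big[e^{\ii\xi'S(u)+\ii wQ(u)}\big]=\exp\big(u\,\E[\Psi(\xi'D_1,w)]\big).
\end{equation}
Thus $S$ is the sum of a Brownian motion with covariance $\sigma^2\Omega$, a drift $-d\,\E[D_1]$, and compensated jumps $zD$. The sizes $z$ arrive with intensity $\nu$, and the marks $D$ are independent copies of $D_1$. The process $Q(u)$ is $\sigma^2u$ plus the sum of the corresponding $z^2$.

The following lemma deals with the random number of observations.

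\begin{lemma}\label{lem}
Under (C.1)--(C.2), every sequence $T\to\infty$ has a subsequence along which $m_T$ converges weakly to some $m$ and
\[
\Big(\frac{n(T)}{g_T},\ \frac1{K_T}\sum_{i=1}^{n(T)}\eta_iD_i,\ \frac1{K_T^2}\sum_{i=1}^{n(T)}\eta_i^2\Big)\dto\big(\tau,S(\tau),Q(\tau)\big),
\]
where $0<\tau<\infty$ a.s.\ and $\tau$ is independent of the process $(S,Q)$. If $\varrho\le1$, then $\tau=1$. If $\varrho>1$, then $\tau$ is non-degenerate.
\end{lemma}

For $\varrho=1$ the lemma contains a weak law of large numbers for the durations. Jakubowski and Szewczak (2020) obtain a law of this kind for integrated GARCH(1,1) processes.

To state the theorem, let $\hat\sigma_T^2$ and $\hat\Omega_T$ be the averages over $i\le n(T)$ of $(x_i/\psi_i(\hat\theta_T)-1)^2$ and $\hat D_i\hat D_i'$, where $\hat D_i=\partial\log\psi_i(\hat\theta_T)/\partial\theta$. The $t$-ratio for $v'\theta$ is
\[
\tr(v)=\frac{\sqrt{n(T)}\;v'(\hat\theta_T-\theta_0)}{\hat\sigma_T\,(v'\hat\Omega_T^{-1}v)^{1/2}} .
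\]
Put $\bar\theta=(\omega_0,\alpha_{01},\dots,\alpha_{0p},0,\dots,0)'$ and
\[
R(y)=\frac{y\,\E[\eta_1;\eta_1>y]}{\E[\eta_1^2;\eta_1\le y]},\qquad y>0.
\]
The condition $R(y)\to0$ as $y\to\infty$ is equivalent to slow variation of $\E[\eta_1^2;\eta_1\le y]$, that is, to $\varepsilon_1$ being in the domain of attraction of the normal law (Feller, 1971, VIII.9 and XVII.5).

\begin{theorem}\label{thm}
Under (C.1)--(C.2), $\hat\theta_T\to\theta_0$ a.s. Along every subsequence as in Lemma \ref{lem},
\begin{equation}\label{limit}
r_T^{-1}(\hat\theta_T-\theta_0)\dto\Omega^{-1}S(\tau)/\tau ,
\end{equation}
and the limit is not a.s.\ zero. Hence $r_T$ is the exact order of $\hat\theta_T-\theta_0$. Moreover, the following hold for each fixed $v$ with $v'\bar\theta\ne0$.
\begin{itemize}
\item[(i)] $\sqrt T\,v'(\hat\theta_T-\theta_0)=O_p(1)$ if and only if $\varrho<1$ and $\E[\varepsilon_1^2]<\infty$. In that case
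\[
\sqrt T(\hat\theta_T-\theta_0)\dto N\big(0,\mu\operatorname{Var}(\varepsilon_1)\,\Omega^{-1}\big).
\]
\item[(ii)] There are constants $b_T>0$ with $b_Tv'(\hat\theta_T-\theta_0)\dto N(0,1)$ if and only if $\varrho\le1$ and $R(y)\to0$. In that case $r_T^{-1}(\hat\theta_T-\theta_0)\dto N(0,\Omega^{-1})$.
\item[(iii)] $\tr(v)\dto N(0,1)$ if and only if $R(y)\to0$. In that case
\[
\sqrt{n(T)}\,\hat\sigma_T^{-1}\hat\Omega_T^{1/2}(\hat\theta_T-\theta_0)\dto N(0,I).
\]
\item[(iv)] $\tr(v)=O_p(1)$ if and only if $\limsup_{y\to\infty}R(y)<\infty$.
\end{itemize}
Finally, suppose that $\P(\varepsilon_1>y)$ is regularly varying with index $-\gamma$, $1<\gamma<2$. Then, whatever the value of $\varrho$, and for every $v\neq0$,
\begin{equation}\label{stable}
\frac{n(T)}{K(n(T))}(\hat\theta_T-\theta_0)\dto\Omega^{-1}S(1),\qquad
\tr(v)\dto\frac{v'\Omega^{-1}S(1)}{(Q(1)\,v'\Omega^{-1}v)^{1/2}},
\end{equation}
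where $\sigma=d=0$ and $\nu(dz)=(2-\gamma)(\gamma-1)z^{-1-\gamma}dz$, so that $S(1)$ is $\gamma$-stable.
\end{theorem}

Both results are proved in the appendix.

\begin{remark}
For $p=q=1$, the sufficiency part of (i) is Theorem 2.1 of CMRV without the density assumption, and for the global maximizer over $\Theta$. The factor in the covariance is $\mu=\lim T/n(T)$; it is printed as $1/\mu$ in CMRV. We do not treat the dependent innovations mentioned in their Remark 2.1.
\end{remark}

\begin{remark}
The rates are explicit for $p=q=1$. Let $\log(\alpha_0\varepsilon_1+\beta_0)$ be non-arithmetic and, for $\varrho\ge1$, let $\kappa\in(0,1]$ solve $\E[(\alpha_0\varepsilon_1+\beta_0)^\kappa]=1$. In the cases below, $y^\kappa\P(\psi_1(\theta_0)>y)$ has a finite positive limit (Goldie, 1991). Since $\E[x_1\wedge T]$ has the order of $\E[\psi_1(\theta_0)\wedge T]$, the order of $1/r_T$ is as follows.
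\[
\begin{array}{l|ccc}
&\varrho<1&\varrho=1&\varrho>1\\\hline
\E[\varepsilon_1^2]<\infty&T^{1/2}&(T/\log T)^{1/2}&T^{\kappa/2}\\
\P(\varepsilon_1>y)\sim Cy^{-2}&(T/\log T)^{1/2}&T^{1/2}/\log T&(T^\kappa/\log T)^{1/2}\\
\P(\varepsilon_1>y)\sim Cy^{-\gamma},\ 1<\gamma<2&T^{1-1/\gamma}&(T/\log T)^{1-1/\gamma}&T^{\kappa(1-1/\gamma)}
\end{array}
\]
The first row gives the rates found by CMRV and Cavaliere et al.\ (2024, 2025b).
\end{remark}

\begin{remark}
The condition $v'\bar\theta\neq0$ covers $\omega$, each $\alpha_j$ and the persistence $\varrho$. It is used only for necessity. To see the role of $\bar\theta$, suppose that $\P(\varepsilon_1>y)\sim C/(y\log^2y)$. Then $d=1$, $r_T$ has order $1/\log T$, and (\ref{limit}) becomes $r_T^{-1}(\hat\theta_T-\theta_0)\overset{p}{\to}-\bar\theta$. So $\omega$ and all $\alpha_j$ are underestimated with probability tending to one, while the $\beta_j$ are estimated at a faster rate.
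\end{remark}

\section*{References}

\refer{Aldous, D.} (1978) Stopping times and tightness. \emph{The Annals of Probability}, 6:335--340.

\refer{Berkes, I. and Horv\'ath, L.} (2003) The rate of consistency of the quasi-maximum likelihood estimator. \emph{Statistics \& Probability Letters}, 61:133--143.

\refer{Berkes, I., Horv\'ath, L. and Kokoszka, P.} (2003) GARCH processes: structure and estimation. \emph{Bernoulli}, 9:201--227.

\refer{Bougerol, P. and Picard, N.} (1992) Stationarity of GARCH processes and of some nonnegative time series. \emph{Journal of Econometrics}, 52:115--127.

\refer{Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F.} (2023) Asymptotics for the generalized autoregressive conditional duration model. \textsc{arXiv}:2307.01779.

\refer{Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F.} (2024) Tail behavior of ACD models and consequences for likelihood-based estimation. \emph{Journal of Econometrics}, 238:105613.

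\refer{Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F.} (2025a) A comment on: ``Autoregressive conditional duration: a new model for irregularly spaced transaction data''. \emph{Econometrica}, 93:719--729.

\refer{Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F.} (2025b) Beyond the mean: limit theory and tests for infinite-mean autoregressive conditional durations. \textsc{arXiv}:2505.06190.

\refer{Engle, R.F. and Russell, J.R.} (1998) Autoregressive conditional duration: a new model for irregularly spaced transaction data. \emph{Econometrica}, 66:1127--1162.

\refer{Erickson, K.B.} (1973) The strong law of large numbers when the mean is undefined. \emph{Transactions of the American Mathematical Society}, 185:371--381.

\refer{Feller, W.} (1971) \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, NY.

\refer{Francq, C. and Zako\"ian, J.-M.} (2004) Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli}, 10:605--637.

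\refer{Gin\'e, E., G\"otze, F. and Mason, D.M.} (1997) When is the Student $t$-statistic asymptotically standard normal? \emph{The Annals of Probability}, 25:1514--1531.

\refer{Giraitis, L., Kokoszka, P. and Leipus, R.} (2000) Stationary ARCH models: dependence structure and central limit theorem. \emph{Econometric Theory}, 16:3--22.

\refer{Goldie, C.M.} (1991) Implicit renewal theory and tails of solutions of random equations. \emph{The Annals of Applied Probability}, 1:126--166.

\refer{Griffin, P.S.} (2002) Tightness of the Student $t$-statistic. \emph{Electronic Communications in Probability}, 7:181--190.

\refer{Hall, P. and Yao, Q.} (2003) Inference in ARCH and GARCH models with heavy-tailed errors. \emph{Econometrica}, 71:285--317.

\refer{Jakubowski, A. and Szewczak, Z.S.} (2020) Truncated moments of perpetuities and a new central limit theorem for GARCH processes without Kesten's regularity. \textsc{arXiv}:2004.12355.

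\refer{Klass, M.J.} (1976) Toward a universal law of the iterated logarithm, Part I. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 36:165--178.

\refer{Mikosch, T. and Straumann, D.} (2006) Stable limits of martingale transforms with application to the estimation of GARCH parameters. \emph{The Annals of Statistics}, 34:493--522.

\refer{Striaukas, J. and Roth, J.G.} (2026) Inference for sparse autoregressive conditional duration models with possibly infinite mean. \textsc{arXiv}:2612.44858.

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Preliminaries}\label{prelim}

The constants $C<\infty$ and $\rho\in(0,1)$ do not depend on $T$ and may change from line to line. We write $g=g_T$, $K=K_T$ and $z_i=\eta_i/K$, and take $T$ so large that $K\ge1$. Stopping times and predictability refer to $\mathcal F_i=\sigma(\varepsilon_j:j\le i)$. Unless stated otherwise, $x_i$ and $\psi_i(\theta)$ are the stationary versions, so that
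\[
\psi_i(\theta)=c_0(\theta)+\sum_{j\ge1}c_j(\theta)x_{i-j},\qquad
c_0(\theta)=\frac{\omega}{1-\sum_j\beta_j},\qquad
\sum_{j\ge1}c_j(\theta)z^j=\frac{\sum_j\alpha_jz^j}{1-\sum_j\beta_jz^j}.
\]
On $\Theta$ we have $0\le c_j(\theta)\le C\rho^j$. We omit the argument $\theta_0$ and put $B=\sum_{j\ge1}c_j$. Then $B-1$ has the sign of $\varrho-1$.

\step{Restarted durations} Let $x_i^{[k]}$ solve (\ref{acd1})--(\ref{acd2}) for $i\ge k$, with $x_j=0$ and $\psi_j=c_0$ for $j<k$. Iteration gives the Volterra expansion (cf.\ Giraitis, Kokoszka and Leipus, 2000)
\begin{equation}\label{volterra}
x_i^{[k]}=c_0\sum_{j=k}^i\Gamma_{j,i},\qquad
\Gamma_{j,i}=\sum_{r\ge0}\ \sum_{j=j_0<\dots<j_r=i}\varepsilon_{j_0}c_{j_1-j_0}\varepsilon_{j_1}\cdots c_{j_r-j_{r-1}}\varepsilon_{j_r}.
\end{equation}
In companion form, the model is an affine recursion with i.i.d.\ integrable matrices, whose top Lyapunov exponent is negative by (C.2) (Bougerol and Picard, 1992). Hence, for some $s\in(0,1)$, the norm of a product of $n$ of these matrices has $s$-th moment $O(\rho^n)$ (Berkes, Horv\'ath and Kokoszka, 2003, Lemma 2.3 and its proof). We fix this $s$. It follows that $x_i^{[k]}\uparrow x_i$ as $k\to-\infty$, and that for $k\le i$,
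\begin{equation}\label{contract}
\E[x_i^s]<\infty,\qquad \E[(x_i-x_i^{[k]})^s]\le C\rho^{i-k},\qquad \E[\Gamma_{k,i}^s]\le C\rho^{i-k}.
\end{equation}
The last bound uses $c_0\Gamma_{k,i}\le x_i-x_i^{[k+1]}$. By (\ref{volterra}), $\E[x_i]=c_0\sum_{r\ge0}B^r$, which is finite if and only if $B<1$. Since $1/g=\E[1\wedge x_1/T]$, we also have $T^s/C\le g\le CT$.

\step{Derivatives} For $j\ge1$, $c_j(\theta)$ is a polynomial of degree at most $j$ with non-negative coefficients, and the coordinates of $\theta\in\Theta$ are bounded away from zero. So its first two derivatives are bounded by $Cj^2c_j(\theta)$. Also, given $\delta>0$, we have $c_j\le e^{\delta j}c_j(\theta)$ for all $j\geq1$ on a small closed ball $U$ around $\theta_0$. As $c_j(\theta)x_{i-j}/\psi_i(\theta)\le C(1\wedge\rho^jx_{i-j})$, it follows that
\begin{equation}\label{envelope}
\sup_{\theta\in U}\frac{\psi_i+\|\partial\psi_i(\theta)\|+\|\partial^2\psi_i(\theta)\|}{\psi_i(\theta)}\le CG_i,\qquad
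G_i=1+\sum_{j\ge1}e^{\delta j}(1\wedge\rho^jx_{i-j}).
\end{equation}
The $L^4$ norm of $1\wedge\rho^jx_{i-j}$ is at most $C\rho^{js/4}$. We fix $\delta$ so small that $\E[G_i^4]<\infty$. Note that $G_i$ is independent of $\varepsilon_i$.

The matrix $\Omega$ is non-singular by the argument in the proof of Theorem 2.2 of Francq and Zako\"ian (2004), which uses only non-degeneracy of $\varepsilon_i$ and (C.2). Since $\psi_i(\theta)$ is linear in $(\omega,\alpha_1,\dots,\alpha_p)$, we have $\bar\theta'D_i=1$, and therefore
\begin{equation}\label{euler}
\Omega^{-1}\E[D_1]=\bar\theta .
\end{equation}

\step{Initial values} Products of the companion matrices decay exponentially a.s. So the observed durations, the computed $\psi_i(\theta)$ and its first two derivatives differ from their stationary versions by $O(\rho^i)$ a.s., uniformly on $\Theta$. The suprema over $\Theta$ of the stationary versions have finite $s$-th moments and thus grow subexponentially, and $\psi_i(\theta)$ is bounded away from zero. The same $O(\rho^i)$ bound therefore holds for the residuals, for $\partial\log\psi_i(\theta)$, and for the likelihood contributions and their first two derivatives. Passing to stationary versions changes their partial sums, and the event times, by $O(1)$ a.s.

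\step{A martingale inequality} By (\ref{scales}), $\E[z_i^2;z_i\le1]+\E[z_i;z_i>1]=1/g$. Split $z_i$ into the centered versions of $z_i\I\{z_i\le1\}$ and $z_i\I\{z_i>1\}$. Apply Doob's $L^2$ inequality to the first part and the triangle inequality to the second. For predictable vectors $w_i$ this gives
\begin{equation}\label{mart}
\E\Big[\max_{k\le n}\Big\|\sum_{i=1}^kz_iw_i\Big\|\Big]\le2\Big(\frac1g\sum_{i=1}^n\E\|w_i\|^2\Big)^{1/2}+\frac2g\sum_{i=1}^n\E\|w_i\| .
\end{equation}
Similarly, for a predictable set of indices $J$,
\begin{equation}\label{squares}
\E\Big[1\wedge\sum_{i\in J}z_i^2\Big]\le\E[\#J]/g .
\end{equation}

\subsection{Proof of Lemma \ref{lem}}

Pass to a subsequence along which $m_T$ converges weakly to $m$, and define
\[
S_T(u)=\sum_{i=1}^{\lfloor gu\rfloor}z_iD_i,\qquad Q_T(u)=\sum_{i=1}^{\lfloor gu\rfloor}z_i^2,\qquad Z_T(u)=t_{\lfloor gu\rfloor}/T .
\]
We reduce these processes to sums over independent blocks, find their limits separately, and show that the limits are independent. We then evaluate them at $n(T)/g$.

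\step{Independent blocks} Divide the positive integers into consecutive blocks of length $\ell=\lceil\log^2T\rceil$. Then $\ell/g\to0$ and $(\log g)/\ell\to0$. In the block starting at $k$, let $\tilde x_i=x_i^{[k]}$, and let $\tilde\psi_i$ and $\tilde D_i$ be obtained from $\psi_i$ and $D_i$ by replacing every $x_j$ with $x_j^{[k]}$. The blocks of variables $(z_i,\tilde x_i,\tilde D_i)$ are i.i.d. For the first block write
\[
Y_k=\sum_{i=1}^k\tilde x_i,\qquad Y=Y_\ell,\qquad V=\sum_{i=1}^\ell z_i\tilde D_i,\qquad W=\sum_{i=1}^\ell z_i^2 .
\]
By (\ref{contract}),
\begin{equation}\label{xapprox}
\sum_{i=1}^\ell\E\Big[1\wedge\frac{x_i-\tilde x_i}T\Big]\le\sum_{i\ge1}\Big(\frac1g\wedge C\rho^i\Big)=O\Big(\frac{\log g}g\Big)=o(\ell/g).
\end{equation}
As $\tilde x_j\le x_j$, the proof of (\ref{envelope}) gives $\|\tilde D_i\|\le CG_i$. Also, $\tilde D_i-D_i\to0$ in probability as the position of $i$ in its block tends to infinity. By uniform integrability,
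\begin{equation}\label{Dapprox}
\frac1\ell\sum_{i=1}^\ell\E\|\tilde D_i-D_i\|^2\to0 .
\end{equation}
Fix $u$. By (\ref{mart})--(\ref{Dapprox}), the vector $(S_T(u),Q_T(u),Z_T(u))$ differs by $o_p(1)$ from the sum of the copies of $(V,W,Y/T)$ over the first $\lfloor gu/\ell\rfloor$ blocks. The last, incomplete block is negligible because $\ell/g\to0$.

\step{Event times} Let $F(y)=\E[1\wedge Y/y]$. Take $y\ge\ell^{1/s}$, and let $N$ be the first $k\le\ell$ with $Y_k>y$, with $N=\ell$ if there is none. Since $\E[\varepsilon_i]=1$ and $Y_{N-1}\le Y\wedge y$,
\begin{equation}\label{overshoot}
\E[Y_N]=\E\Big[\sum_{i=1}^N\tilde\psi_i\Big]\le c_0\ell+B\,\E[Y_{N-1}]\le CyF(y).
\end{equation}
The last step uses $Y\wedge y\ge\sum_{i\le\ell}(1\wedge c_0\varepsilon_i)$, which gives $\ell\le CyF(y)$.

Splitting each chain in (\ref{volterra}) at its last index not exceeding $N$ gives, for $N<i\le\ell$,
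\[
\tilde x_i=x_i^{[N+1]}+\sum_{k=N+1}^i\Big(\sum_{j=1}^Nc_{k-j}\tilde x_j\Big)\Gamma_{k,i}.
\]
The inner sum is at most $C\rho^{k-N}\max_{j\le N}\tilde x_j$. Hence, by (\ref{contract}),
\begin{equation}\label{future}
\E\Big[\sum_{i=N+1}^\ell\tilde x_i^s\,\Big|\,\mathcal F_N\Big]\le C\big(\ell+\max_{j\le N}\tilde x_j^s\big).
\end{equation}
Put $\Delta_y=\I\{Y>y\}\sum_{i=N}^\ell(\tilde x_i/y)^s$. The event $\{Y>y\}=\{Y_N>y\}$ is in $\mathcal F_N$, and on it $\ell\le Y_N^s$. So (\ref{future}), H\"older's inequality and (\ref{overshoot}) give
\begin{equation}\label{Delta}
\E[\Delta_y]\le C\,\E[(Y_N/y)^s;Y>y]\le CF(y)^s\,\P(Y>y)^{1-s}\le CF(y).
\end{equation}

This bound has two consequences. First,
\[
1\wedge Y/T\le\sum_{i=1}^\ell(1\wedge\tilde x_i/T)\le(1\wedge Y/T)+\Delta_T .
\]
The middle term has mean at most $\ell/g$, and at least $(1-o(1))\ell/g$ by (\ref{xapprox}). Therefore, for large $T$,
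\begin{equation}\label{mass}
1-o(1)-\frac g\ell\,\E[\Delta_T]\le\frac g\ell F(T)\le1,\qquad\text{and so}\qquad\frac g\ell F(T)\ge\frac1C .
\end{equation}
Second, for $\lambda\ge1$ we have $1\wedge Y/(\lambda y)\le\lambda^{-1}(1\wedge Y/y)+\lambda^{-s}\Delta_y$. Thus
\begin{equation}\label{scaling}
F(\lambda y)\le C\lambda^{-s}F(y),\qquad\lambda\ge1,\quad y\ge\ell^{1/s}.
\end{equation}

Consider the measures $\Lambda_T(dz)=(g/\ell)(1\wedge z)\P(Y/T\in dz)$ on $[0,\infty)$. They have mass at most one, and they are tight by (\ref{scaling}) with $y=T$. Along a further subsequence they converge weakly to some $\Lambda$, and then
\begin{equation}\label{laplace}
\frac g\ell\,\E[1-e^{-\lambda Y/T}]\to\Phi(\lambda)=\int\frac{1-e^{-\lambda z}}{1\wedge z}\,\Lambda(dz),\qquad\lambda\ge0,
\end{equation}
where the integrand equals $\lambda$ at $z=0$. This is the Laplace exponent of a subordinator $Z$. By (\ref{mass}), and (\ref{scaling}) with $y=T/\lambda$, we have $\Phi(\lambda)\ge\lambda^s/C$ for $\lambda\ge1$. Hence $\P(Z(u)=0)=\lim_{\lambda\to\infty}e^{-u\Phi(\lambda)}=0$ for $u>0$, so $Z$ is a.s.\ strictly increasing.

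\step{Score} Since $\E[z_1]=0$,
\[
\Psi_T(y,w):=g\,\E[e^{\ii yz_1+\ii wz_1^2}-1]=\int\frac{e^{\ii yz+\ii wz^2}-1-\ii yz}{z^2\wedge|z|}\,m_T(dz).
\]
Fix $w$. The integrand extends continuously to $(y,z)\in\mathbb R\times[-1,\infty]$, with values $\ii w-y^2/2$ at $z=0$ and $-\ii y$ at $z=\infty$. It is bounded by $C(1+y^2)$. So $\Psi_T(y,w)\to\Psi(y,w)$ locally uniformly in $y$, with the same bound.

Fix $\xi$ and let $X_k=\sum_{i=1}^k(z_i\xi'\tilde D_i+wz_i^2)$. Telescoping and conditioning give
\[
\frac g\ell\,\E[e^{\ii X_\ell}-1]=\frac1\ell\sum_{k=1}^\ell\E\big[e^{\ii X_{k-1}}\Psi_T(\xi'\tilde D_k,w)\big].
\]
By (\ref{mart}) and (\ref{squares}), $\max_{k\le\ell}|X_k|=o_p(1)$. The variables inside the expectations are bounded by $CG_k^2$ and so are uniformly integrable. With (\ref{Dapprox}) we obtain
\begin{equation}\label{fourier}
\frac g\ell\,\E[e^{\ii\xi'V+\ii wW}-1]\to\E[\Psi(\xi'D_1,w)].
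\end{equation}

\step{No common jumps} We claim that
\begin{equation}\label{cross}
\frac g\ell\,\E\big[\big(1\wedge(\|V\|+W)\big)(1\wedge Y/T)\big]\to0 .
\end{equation}
Fix $\delta,\zeta\in(0,1)$, and define $V^\delta$ and $W^\delta$ like $V$ and $W$, with $z_i\I\{z_i\le\delta\}$ in place of $z_i$. The expectation in (\ref{cross}) is at most
\begin{equation}\label{three}
\zeta F(T)+\P(\|V^\delta\|+W^\delta>\zeta)+\sum_{i=1}^\ell\E[1\wedge Y/T;\,z_i>\delta].
\end{equation}
The first term is at most $\zeta\ell/g$.

For the second term, once $\delta K\ge1$ we have
\[
\E[z_i^2;z_i\le\delta]\le\frac1g,\qquad\E[z_i^4;z_i\le\delta]\le\frac{\delta^2}g,\qquad|\E[z_i;z_i\le\delta]|=\E[z_i;z_i>\delta]\le\frac1{\delta g}.
\]
Rosenthal's inequality for martingales and $\E[G_i^4]<\infty$ yield
\[
\E\|V^\delta\|^4+\E[(W^\delta)^2]\le C\big\{(\ell/g)^2+\delta^2\ell/g+(\ell/(\delta g))^4\big\}.
\]
So the second term is at most $(C\delta^2\zeta^{-4}+o(1))\ell/g$.

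For the third term, note that each innovation appears at most once in each product in (\ref{volterra}). Hence $Y=Y^{(i)}+\varepsilon_ih_i$, where $Y^{(i)}$ and $h_i$ are non-negative and do not involve $\varepsilon_i$. Splitting the chains that contain $i$ at that index gives
\[
h_i\le h_i^*:=\frac{\psi_i}{\varepsilon_i}\sum_{j\ge i}\Gamma_{i,j}.
\]
By (\ref{contract}), $h_i^*$ is finite a.s., and its law depends on neither $i$ nor $T$. For $M>1$,
\[
1\wedge Y/T\le(1\wedge Y^{(i)}/T)+\I\{h_i>M\}+M^{-1}+\I\{\varepsilon_i>T/M^2\}.
\]
Using independence, $Y^{(i)}\le Y$ and $g\,\P(z_i>\delta)\le\delta^{-2}$, we get
\[
g\,\E[1\wedge Y/T;\,z_i>\delta]\le\delta^{-2}\big\{F(T)+\P(h_1^*>M)+M^{-1}\big\}+g\,\P(\varepsilon_1>T/M^2).
\]
Here $F(T)\to0$. The last term tends to zero because $g\le CT$ and $\E[\varepsilon_1]<\infty$. As $M$ is arbitrary, the third term of (\ref{three}) is $o(\ell/g)$. Letting $\delta\to0$ and then $\zeta\to0$ proves (\ref{cross}).

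\step{The random index} By (\ref{laplace}), (\ref{fourier}) and (\ref{cross}),
\[
\frac g\ell\,\E[e^{\ii\xi'V+\ii wW-\lambda Y/T}-1]\to\E[\Psi(\xi'D_1,w)]-\Phi(\lambda).
\]
Since the blocks are i.i.d., the finite-dimensional distributions of $(S_T,Q_T,Z_T)$ converge to those of $(S,Q,Z)$, with $Z$ independent of $(S,Q)$.

The pair $(S_T,Q_T)$ is tight in the Skorokhod space by the criterion of Aldous (1978). Indeed, its increment over an interval of length $\delta_T\to0$ after a bounded stopping time is a sum over a predictable set $J\subset[1,Cg]$ with $\#J\le g\delta_T+1$. By the Cauchy--Schwarz inequality, $g^{-1}\E[\sum_{i\in J}G_i^2]\le C(\delta_T+1/g)^{1/2}$. So the increment is $o_p(1)$ by (\ref{mart}) and (\ref{squares}).

Let $\tau=\inf\{u:Z(u)>1\}$. Then $0<\tau<\infty$ a.s., and $\tau$ is independent of $(S,Q)$. As $Z$ is strictly increasing, $Z(u)<1$ for $u<\tau$ and $Z(u)>1$ for $u>\tau$. Moreover, $Z_T(u)<1$ implies $n(T)\ge\lfloor gu\rfloor$, and $Z_T(u)>1$ implies $n(T)<gu$. Applying these implications at all rational $u$ shows that $(S_T,Q_T,n(T)/g)\dto(S,Q,\tau)$. By independence, $(S,Q)$ is a.s.\ continuous at $\tau$. The convergence in the lemma now follows from the continuous mapping theorem.

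It remains to prove the statements on the law of $\tau$.

\step{The case $\varrho<1$} By the ergodic theorem $t_n/n\to\mu$ a.s., so $n(T)/T\to1/\mu$ a.s. Since $g/T\to1/\mu$, we get $\tau=1$.

\step{The case $\varrho=1$} In the first block let $H_i=\sum_{j=1}^i\tilde x_j\sum_{k>i-j}c_k$. For any value of $B$ we have $B\tilde x_i\le H_i\le BY_i$ and $H_i-H_{i-1}=c_0+B\tilde x_i-\tilde\psi_i$. So for every stopping time $N'\le\ell$,
\begin{equation}\label{potential}
\E[H_{N'}]=c_0\E[N']+(B-1)\E[Y_{N'}].
\end{equation}
Now let $B=1$ and $\delta\in(0,1)$. Stopping when $\tilde x_i$ first exceeds $\delta y$ gives $\P(\max_{i\le\ell}\tilde x_i>\delta y)\le c_0\ell/(\delta y)$. If this maximum is at most $\delta y$ and $Y>3y$, then $y<Y_N\le2y$ and $\sum_{i>N}\tilde x_i>y$. Hence, by (\ref{future}) and Markov's inequality,
\[
\P(Y>3y)\le\frac{c_0\ell}{\delta y}+C(\ell y^{-s}+\delta^s)\,\P(Y>y).
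\]
Take $y=zT$ with $z\in(0,1)$ fixed, and multiply by $g/\ell$. We have $(g/\ell)\P(Y>zT)\le1/z$, and $g/T\to0$ because $\E[x_1]=\infty$. Letting $T\to\infty$ and then $\delta\to0$ gives $(g/\ell)\P(Y>3zT)\to0$. Thus $\Lambda$ is concentrated at zero. Also $(g/\ell)\E[\Delta_T]\to0$ by (\ref{Delta}), so $\Lambda$ has mass one by (\ref{mass}). Therefore $Z(u)=u$ and $\tau=1$.

\step{The case $\varrho>1$} Take $y=2T$ in the definition of $N$. By (\ref{potential}), $(B-1)\E[Y_N]\le\E[H_N]$. On $\{Y\le y\}$ we have $H_N=H_\ell\le By\wedge C\sum_{j\ge0}\rho^jx_{\ell-j}$. As in (\ref{xapprox}), this gives
\[
\E[H_N;Y\le y]\le CT\sum_{j\ge0}\big(g^{-1}\wedge C\rho^{js}\big)=o(T\ell/g).
\]
On $\{Y>y\}$ we use $\tilde\psi_N\le c_0+By$ to get, for any $M>1$,
\[
H_N\le B(y+\tilde x_N)\le CMT+B\sum_{i=1}^N\tilde\psi_i\varepsilon_i\I\{\varepsilon_i>M\}.
\]
The last sum has mean $\E[\varepsilon_1;\varepsilon_1>M]\,\E[Y_N]$. Choose $M$ with $B\,\E[\varepsilon_1;\varepsilon_1>M]\le(B-1)/2$. Then
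\[
\tfrac12(B-1)\E[Y_N]\le o(T\ell/g)+CMT\,\P(Y>2T).
\]
But $\E[Y_N]\ge TF(T)\ge T\ell/(Cg)$ by (\ref{mass}). So $(g/\ell)\P(Y>2T)$ is bounded away from zero, and $\Lambda([2,\infty))>0$. Thus $Z$ has jumps larger than one, and $\P(\tau\le u)>0$ for every $u>0$. As $\tau>0$ a.s., it is non-degenerate.\hfill$\square$

\subsection{Proof of Theorem \ref{thm}}

\step{Consistency and linearization} The $x_i$ are the squares of a GARCH process with squared innovations $\varepsilon_i$. The proof of Theorem 2.1 in Francq and Zako\"ian (2004) shows, under (C.1)--(C.2), that for every neighborhood $U'$ of $\theta_0$,
\[
\limsup_{n\to\infty}\ \sup_{\theta\in\Theta\setminus U'}n^{-1}\big(L_n(\theta)-L_n(\theta_0)\big)<0\quad\text{a.s.}
\]
By Section \ref{prelim}, initial values do not affect this. Since $n(T)\to\infty$ a.s., we get $\hat\theta_T\to\theta_0$ a.s.

By (\ref{envelope}), the Hessian of the $i$-th likelihood contribution is bounded on $U$ by the integrable variable $C(1+\varepsilon_i)G_i^3$. Its mean at $\theta_0$ is $-\Omega$. The uniform ergodic theorem and a Taylor expansion of the likelihood equation give, a.s., $\hat\Omega_T\to\Omega$ and
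\begin{equation}\label{linear}
n(T)(\hat\theta_T-\theta_0)=(\Omega+o(1))^{-1}\Big(\sum_{i=1}^{n(T)}\eta_iD_i+O(1)\Big).
\end{equation}
Together with Lemma \ref{lem}, this proves (\ref{limit}).

When $\hat\theta_T\in U$, the $i$-th residual differs from $\varepsilon_i$ by at most $C\varepsilon_iG_i^2\|\hat\theta_T-\theta_0\|+O(\rho^i)$. So the mean absolute deviation of the residuals from one tends to $\E|\eta_1|>0$, and $\tr(v)$ is a.s.\ well defined for large $T$. Since $\varepsilon_iG_i^2$ is stationary and integrable,
\[
\sum_{i\le n}(\varepsilon_iG_i^2)^2\le\max_{i\le n}(\varepsilon_iG_i^2)\sum_{i\le n}\varepsilon_iG_i^2=o(n^2)\quad\text{a.s.}
\]
By the triangle inequality, $\sqrt{n(T)}\,\hat\sigma_T$ therefore differs from $(\sum_{i\le n(T)}\eta_i^2)^{1/2}$ by at most $o(n(T))\|\hat\theta_T-\theta_0\|+O(1)=o_p(K)$. Along the subsequences of the lemma we obtain
\begin{equation}\label{joint}
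\Big(\frac{n(T)}g,\ \frac{n(T)(\hat\theta_T-\theta_0)}K,\ \frac{n(T)\hat\sigma_T^2}{K^2}\Big)\dto\big(\tau,\Omega^{-1}S(\tau),Q(\tau)\big).
\end{equation}
Put $a=\Omega^{-1}v/(v'\Omega^{-1}v)^{1/2}$, so that $\E[(a'D_1)^2]=1$. By (\ref{joint}), $\tr(v)$ is a ratio whose numerator and denominator converge jointly to $a'S(\tau)$ and $Q(\tau)^{1/2}$.

\step{The limit is not zero} Let $v'\bar\theta\ne0$. By (\ref{euler}), $a'\E[D_1]\ne0$. If $a'S(\tau)=0$ a.s., then by independence $a'S(u)=0$ a.s.\ for some $u>0$. Uniqueness in the L\'evy--Khintchine formula gives $\sigma=0$ and $\nu=0$. Since $m$ has mass one, $d=1$, and $a'S(u)=-u\,a'\E[D_1]\ne0$. This is a contradiction. It follows that, for constants $b_T>0$,
\begin{equation}\label{exact}
b_Tv'(\hat\theta_T-\theta_0)=O_p(1)\quad\text{if and only if}\quad b_Tr_T=O(1).
\end{equation}

\step{The function $R$} From the definitions, for $0<z\le1$,
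\begin{equation}\label{Rm}
z\,m_T((z,\infty])\le R(zK)\,m_T([-1,z]),\qquad\text{with equality at }z=1 .
\end{equation}
Recall that $K=K_T$ takes all large values. Hence $R(y)\to0$ if and only if every limit point $m$ is the unit mass at zero. For that $m$, the process $S$ is a Brownian motion with covariance $\Omega$, and $Q(u)=u$.

\step{Establishing (ii)} If $\varrho\le1$ and $R(y)\to0$, then $\tau=1$, and every subsequential limit in (\ref{limit}) is $N(0,\Omega^{-1})$.

Conversely, let $b_Tv'(\hat\theta_T-\theta_0)\dto N(0,1)$, and take any subsequence as in the lemma. The sequence $b_Tr_T$ is bounded by (\ref{exact}), and it is bounded away from zero by (\ref{limit}). So $a'S(\tau)/\tau$ is centered normal.

Suppose that $\nu\ne0$. Then $a'S(u)$ contains, as an independent summand, a non-trivial compound Poisson variable whose jumps have one sign and are bounded away from zero. So $\E[\exp\{\delta(a'S(u))^2\}]=\infty$ for all $\delta,u>0$. Conditioning on $\tau$ shows that $a'S(\tau)/\tau$ is not normal. Hence $\nu=0$.

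The law of $a'S(\tau)/\tau$ is now symmetric about $-d\,a'\E[D_1]$. This forces $d=0$ and $\sigma=1$. Its characteristic function is then $\E[\exp(-y^2/(2\tau))]$, which by uniqueness of Laplace transforms is Gaussian only if $\tau$ is degenerate. So $\varrho\le1$ by the lemma. As the subsequence was arbitrary, $R(y)\to0$.

\step{Establishing (i)} By (\ref{scales}) and monotone convergence,
\[
Tr_T^2=\frac Tg\cdot\frac{K^2}g=\E[x_1\wedge T]\;\E[\eta_1^2\wedge K|\eta_1|]\to\E[x_1]\,\E[\eta_1^2]\in(0,\infty].
\]
The equivalence follows from (\ref{exact}). The limit law follows from (ii), since finite variance implies $R(y)\to0$.

\step{Establishing (iv)} If $\sigma>0$ or $\nu$ is infinite, then $Q(\tau)>0$ a.s., and along the subsequence
\begin{equation}\label{tlimit}
\tr(v)\dto a'S(\tau)/Q(\tau)^{1/2}.
\end{equation}
If instead $\sigma=0$ and $\nu$ is finite, then with positive probability there is no jump up to time $\tau$. On that event
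\[
Q(\tau)=0,\qquad a'S(\tau)=-\tau\Big(d+\int z\,\nu(dz)\Big)a'\E[D_1]\ne0 ,
\]
so $\tr(v)$ is not tight. Thus $\tr(v)=O_p(1)$ if and only if no limit point $m$ has $\sigma=0$ and $\nu$ finite.

If $\limsup R(y)=\infty$, the equality in (\ref{Rm}) produces a limit point with $m([0,1))=0$, which has $\sigma=0$ and $\nu$ finite. If $\limsup R(y)<\infty$, then (\ref{Rm}) and the portmanteau theorem give $z\,m((z,\infty])\le C\,m([0,z])$ for every limit point and all $z\in(0,1]$. With $\sigma=0$ and $\nu$ finite, the left side would be asymptotic to $z$ as $z\to0$, and the right side would be $O(z^2)$. This is impossible.

\step{Establishing (iii)} If $R(y)\to0$, then $S(\tau)/Q(\tau)^{1/2}$ is $N(0,\Omega)$ conditionally on $\tau$. The stated limits follow from (\ref{joint}).

Conversely, let $\tr(v)\dto N(0,1)$, and take any subsequence as in the lemma. By the proof of (iv), $Q(\tau)>0$ a.s., and the limit in (\ref{tlimit}) is standard normal. In particular it is integrable with mean zero. We compute this mean in a second way.

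Formula (\ref{levy}) extends to $w=\ii\lambda$ with $\lambda>0$, because $Q\ge0$. Also $\E\|S(u)\|<\infty$, by (\ref{mart}) and Fatou's lemma. Differentiating in $\xi$ at zero gives
\[
\E[a'S(u)e^{-\lambda Q(u)}]=-u\,a'\E[D_1]\,\Big(d+\int z(1-e^{-\lambda z^2})\,\nu(dz)\Big)\,\E[e^{-\lambda Q(u)}].
\]
Multiply by $(\pi\lambda)^{-1/2}$, and integrate over $\lambda>0$ and over $u$ with respect to the law of $\tau$. Since $\int_0^\infty(\pi\lambda)^{-1/2}e^{-\lambda Q}d\lambda=Q^{-1/2}$, and the limit in (\ref{tlimit}) is integrable, Fubini's theorem applies. The left side integrates to $\E[a'S(\tau)/Q(\tau)^{1/2}]=0$. As $\nu$ is carried by $(0,\infty)$, the right side is non-zero and of constant sign unless $d=0$ and $\nu=0$. So every limit point $m$ is the unit mass at zero, and $R(y)\to0$.

\step{Establishing (\ref{stable})} By Karamata's theorem, $m_T$ converges to the measure $m$ specified in the statement, and $K(\cdot)$ is regularly varying with index $1/\gamma$. Hence $K(n(T))/K_T\dto\tau^{1/\gamma}$, jointly with (\ref{joint}). By (\ref{levy}), $(u^{-1/\gamma}S(u),u^{-2/\gamma}Q(u))$ has the law of $(S(1),Q(1))$ for every $u>0$. By independence, the same is true with $\tau$ in place of $u$. Since $\nu$ is infinite, (\ref{joint}) and (\ref{tlimit}) give (\ref{stable}) along each subsequence of the lemma. The limits do not depend on the subsequence, so (\ref{stable}) holds as $T\to\infty$.\hfill$\square$

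\end{document}
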